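\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Counting $\ep$-close observations under strong mixing:\\ exact conditions for consistency and Poisson convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic functionals of one or two densities can be estimated by counting the $\ep$-close pairs of observations that are far apart in time. For $m$-dependent data, this works as soon as $n^2\ep^d\to\infty$. We determine how much dependence the method tolerates. It is consistent for all sequences with strong mixing coefficients $\alpha(t)=O(t^{-\theta})$, $\theta>1$, if and only if $n^\gamma\ep^d\to\infty$, where $\gamma=\min\{2,(\theta^2+3\theta+1)/(2\theta+1)\}$. Thus no bandwidths are lost precisely when $\theta$ is at least the golden ratio $\varphi$. When $n^2\ep^d$ has a positive finite limit, the count is asymptotically Poisson if the bivariate distributions have densities and $\alpha(t)=o(t^{-\varphi})$. Here $o$ cannot be replaced by $O$, even for uniform marginals and uniformly bounded bivariate densities.
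\end{abstract}

\section{Introduction}
Let $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ be a strictly stationary sequence, where $X_i$ and $Y_i$ are random $d$-vectors with densities $p_X,p_Y\in L_2(R^d)$. The functionals
\[
q_{2,0}:=\int_{R^d}p_X(x)^2\,dx,\qquad q_{1,1}:=\int_{R^d}p_X(x)p_Y(x)\,dx
\]
are the ingredients of the quadratic R\'enyi entropy and of the $L_2$-distance between densities. Both can be estimated from the number of pairs of observations at distance at most $\ep$.

K\"allberg and Seleznjev (2013) delete from this count the pairs that are close in time. For $m$-dependent sequences, they show that the resulting incomplete $U$-statistic is consistent whenever $n^2\ep^d\to\infty$, just as for independent data, and with no condition on joint densities. They name wider classes of sequences and Poisson convergence as topics for further study. We ask how much dependence the deletion can absorb. Deleting pairs removes a surplus of coincidences, but it cannot repair a shortage. Can a mixing sequence avoid the coincidences that its marginal distribution predicts? We show that it can, and we find the mixing rates and bandwidths for which this happens.

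For independent observations, the limit theory of close pairs goes back to Silverman and Brown (1978) and Jammalamadaka and Janson (1986). K\"allberg et al.\ (2013) extend it to $m$-dependent sequences with suitably integrable four-dimensional densities. Under absolute regularity, moments of $U$-statistics are handled by the method of Yoshihara (1976). Its analogues for strong mixing (Dehling and Wendler, 2010) depend on continuity properties of the kernel, which deteriorate as $\ep\to0$. For dynamical systems, Barros et al.\ (2019) and Gou\"ezel et al.\ (2022) find the logarithmic order of the smallest distance between two orbits under rapid mixing; see also Baker and Todd (2026) on pair correlations. For hitting a \emph{given} rare set, no rate of strong mixing is needed (Abadi and Saussol, 2011). Close pairs turn out to behave differently.

We use the following notation. The strong mixing coefficients are
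\[
\alpha(t):=\sup|P(A\cap B)-P(A)P(B)|,\qquad t>0,
\]
where $A$ is determined by the observations at times $i\le0$ and $B$ by those at times $i\ge t$. In one-sample statements, $Y_i=X_i$. The bandwidth $\ep=\ep(n)>0$ tends to zero, and $b_\ep$ is the volume of a Euclidean ball of radius $\ep$. For $\theta>1$, put
\[
\gamma=\gamma(\theta):=\min\Big\{2,\ \frac{\theta^2+3\theta+1}{2\theta+1}\Big\},\qquad \varphi:=\frac{1+\sqrt5}{2}.
\]
Then $\gamma>5/3$, and $\gamma=2$ if and only if $\theta\ge\varphi$. We write $x\wedge y$ for the minimum, taken coordinatewise for vectors.

Section 2 states the results, Section 3 discusses their scope, and Section 4 gives the proofs.

\section{Results}
For integers $m_n=o(n)$, define the complete and the incomplete count
\[
S_n:=\sum_{1\le i<j\le n}\one\{|X_i-X_j|\le\ep\},\qquad
S^*_n:=\sum_{\substack{1\le i<j\le n\\ j-i>m_n}}\one\{|X_i-X_j|\le\ep\}.
\]
The estimators of K\"allberg and Seleznjev (2013) are
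\[
\Qt^*_{2,0,n}:=\frac{S_n^*}{\binom{n-m_n}{2}b_\ep},\qquad
\Qt^*_{1,1,n}:=\frac{1}{2\binom{n-m_n}{2}b_\ep}\sum_{\substack{1\le i,j\le n\\|i-j|>m_n}}\one\{|X_i-Y_j|\le\ep\}.
\]
The first is the special case $Y_i=X_i$ of the second.

\subsection{Consistency}
\begin{theorem}\label{th1}
Let $\alpha(t)=O(t^{-\theta})$, $\theta>1$, and $m_n\ge n^{\gamma/(1+\theta)}$. If $n^\gamma\ep^d\to\infty$, then
\[
\Qt^*_{2,0,n}\to q_{2,0}\quad\text{and}\quad\Qt^*_{1,1,n}\to q_{1,1}\quad\text{in probability.}
\]
\end{theorem}

\noindent\textbf{Remark 1.} Neither smoothness nor joint densities are assumed. The choice $m_n=\lceil n/\log n\rceil$ works for every $\theta>1$.

\subsection{Poisson convergence}
\begin{theorem}\label{th2}
Let $\alpha(t)=o(t^{-\varphi})$ and $m_n\ge n^{2/(1+\varphi)}$, and let $(X_0,X_t)$ have a density for each $t\ge1$. Suppose that $n^2b_\ep\to a\in(0,\infty)$.
\begin{itemize}
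\item[(i)] $S_n^*$ converges in distribution to the Poisson law with mean $aq_{2,0}/2$.
\item[(ii)] If the densities of $X_t-X_0$, $t\ge1$, have a common bound, then $S_n$ has the same limit.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 2.} In case (ii), it follows that $\frac12q_{2,0}b_1n^2\min_{i<j\le n}|X_i-X_j|^d$ is asymptotically standard exponential. Part (i) contains the Poisson theorem of K\"allberg et al.\ (2013), because their Lemma 3(ii) and $m$-dependence give $\Ex(S_n-S_n^*)\to0$.

\subsection{Optimality of the conditions}
\begin{theorem}\label{th3}
Let $1<\theta\le\varphi$ and $0<\delta<1$, and suppose that $n^\gamma\ep^d$ does not tend to infinity. There is a strictly stationary sequence $\{X_i\}$ such that
\begin{itemize}
\item[(i)] $\alpha(t)=O(t^{-\theta})$;
\item[(ii)] $X_0$ is uniform on $[0,1]^d$, and each $(X_0,X_t)$, $t\ge1$, has a density bounded by $1+\delta$;
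\item[(iii)] $P(S_n\le\delta n^2b_\ep)\ge1-\delta$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 3.} (i) Here $q_{2,0}=1$, while $\Qt^*_{2,0,n}\le3\delta$ with probability at least $1-\delta$ along a subsequence, for every choice of $m_n=o(n)$. So the bandwidth condition in Theorem \ref{th1} is necessary. For $\theta>\varphi$, independent observations already show this, since $P(S_n=0)$ stays away from zero when $n^2\ep^d$ is bounded.

(ii) Take $\theta=\varphi$, $n^2b_\ep\to a$, and $\delta$ small. Then $P(S_n=0)\ge1-\delta>e^{-a/2}$ along a subsequence. Hence both parts of Theorem \ref{th2} fail if $o(t^{-\varphi})$ is replaced by $O(t^{-\varphi})$.

\section{Concluding remarks and further research}
The exponent $\gamma$ has the following informal explanation. Cut the sample into $k$ blocks of length $\ell=n/k$. Allow coincidences between two blocks only with probability $k^{-2}$, but then at $k^2$ times the usual rate. The expected count hardly changes, yet with positive probability almost all coincidences are absent. Put $\tau=n\ep^d$. At lags below $\ell$, the past can see that a burst of coincidences has begun, which creates dependence of order $\tau$. At larger lags this effect averages out, and a second-order effect of size $k\tau^2$ remains. The constraints $\tau\le\ell^{-\theta}$ and $k\tau^2\le n^{-\theta}$ can be met for some $\ell$ exactly when $\tau\le n^{-\theta(1+\theta)/(1+2\theta)}$. Theorem \ref{th1} shows that no other mechanism does better.

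Our consistency statement is in probability, and we make no claim about mean square convergence. We have not treated non-summable mixing rates, the smallest admissible $m_n$, or asymptotic normality. It would also be interesting to find the corresponding threshold for maximal correlation coefficients.

\section{Proofs}
Constants $C$ may change from line to line.

\begin{lemma}[Dehling and Philipp, 1982]\label{l1}
Let $U$ and $V$ take values in a separable Hilbert space, with $\|U\|\le u$ and $\|V\|\le v$. If $U$ is determined by the observations up to time $i$ and $V$ by those from time $i+t$ on, then
$|\Ex\ip UV-\ip{\Ex U}{\Ex V}|\le10\,uv\,\alpha(t)$.
\end{lemma}

\subsection{A truncated second moment inequality}
Fix $L\ge1$, $\delta>0$, and $\theta>1$. Let $N=N(n)\ge n$ and $H:=n^2/N$, and assume that
\begin{equation}\label{hyp}
\alpha(t)=O(t^{-\theta}),\ N=o(n^\gamma),\qquad\text{or}\qquad\alpha(t)=o(t^{-\theta}),\ N=O(n^\gamma).
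\end{equation}
Let $f_i=f(X_i,Y_i)$ and $g_i=g(X_i,Y_i)$ be zero-one vectors in $\ell_2(\mathbb Z^d)$, where $f$ and $g$ may depend on $n$. Suppose that $f_i$ has at most one nonzero coordinate, that $g_i$ has at most $L$, and that all coordinates of $\Ex f_0$ and $\Ex g_0$ are at most $L/N$. Let $I,J\subset[1,n]$ be intervals with $\min J-\max I\ge\delta n$. For an integer $T\ge1$, put
\[
A:=\Big(\sum_{i\in I}f_i\Big)\wedge T,\qquad B:=\Big(\sum_{j\in J}g_j\Big)\wedge T,\qquad W:=\ip AB.
\]
With primes denoting an independent copy of the sequence, let
\[
\kappa:=\ip{\Ex f_0}{\Ex g_0},\qquad\mu:=|I||J|\kappa\le LH,\qquad c_{s,t}:=\Ex\ip{f_0}{g_0'}\ip{f_s}{g_t'}.
\]

\begin{lemma}\label{l2}
(i) If $0\le F\le1$ is determined by the observations up to time $\max I$, then
$|\Ex(FW)-\mu\Ex F|\le CH/T+o(H)$.

(ii) If $0<M=O(H)$ and $R_0\in\{1,2,4,\ldots\}$, then
\[
\Ex\,W(W\wedge M)\le\mu^2+\mu+n^2\!\!\sum_{0<\max(|s|,|t|)<R_0}\!\!c_{s,t}+CTHR_0^{1-\theta}+o(H^2).
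\]
The constants $C$ do not depend on $T$ or $R_0$. For fixed $T$, the $o$-terms are uniform in $f,g,I,J,F$.
\end{lemma}

\noindent{\it Proof.} Put $\ell:=\lceil n^{(1+\theta)/(1+2\theta)}\rceil$ and $k:=n/\ell$. Then $n\ell^{-\theta}\le n^{2-\gamma}$ and $\ell n^{1-\theta}\le2n^{2(2-\gamma)}$. Therefore \eqref{hyp} gives
\begin{equation}\label{small}
\sup_{t\ge\ell}n(t/\ell)^\theta\alpha(t)=o(H),\qquad kn\alpha(\delta n)=o(H),\qquad n\ell\alpha(\delta n)=o(H^2).
\end{equation}
We repeatedly use that a sum of $r$ of the vectors $f_i$ or $g_i$, truncated at $T$, has squared norm at most $LTr$.

\emph{(i)} Let $A^0,B^0$ be the sums before truncation. By Lemma \ref{l1}, the summability of $\alpha$, and $N\ge n$, we have $\Ex\|A^0\|^2+\Ex\|B^0\|^2\le Cn$. Since $x-x\wedge T\le x^2/T$, truncation removes an expected total mass of at most $Cn/T$. The coordinates of $\Ex A^0$ and $\Ex B^0$ are at most $Ln/N$, so
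\[
\Ex|\ip A{\Ex B}-\ip{A^0}{\Ex B^0}|\le CH/T.
\]
The variable $\ip{A^0}{\Ex B^0}$ has mean $\mu$ and standard deviation $O(Hn^{-1/2})$. Finally, Lemma \ref{l1} gives $\Ex(FW)=\Ex(F\ip A{\Ex B})+O(Tn\alpha(\delta n))$. This proves (i).

\emph{(ii)} In each coordinate, retain only the \emph{last} $T$ ones among the $f_i$, $i\in I$, and the \emph{first} $T$ ones among the $g_j$, $j\in J$. Call the resulting vectors $\tilde f_i,\tilde g_j$, and set them to zero outside $I$ and $J$. Thus $\tilde f_i$ depends only on times $\ge i$, and $\tilde g_j$ only on times $\le j$.

Split $I$ and $J$ into consecutive blocks $I_u$ and $J_v$ of length $\ell$, the last ones possibly shorter. Put
\[
A_u:=\sum_{i\in I_u}\tilde f_i,\qquad B_v:=\sum_{j\in J_v}\tilde g_j,\qquad Z_{uv}:=\ip{A_u}{B_v}.
\]
With $\chi(x):=1\wedge(M/x)$ and $\chi(0):=1$, we have
\begin{equation}\label{square}
W(W\wedge M)=\chi(W)\sum_{u,v,u',v'}Z_{uv}Z_{u'v'}.
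\end{equation}
A term is called distant if $\max(|u-u'|,|v-v'|)\ge2$, and near otherwise.

\emph{Distant terms.} Up to interchanging $(u,v)$ and $(u',v')$, each distant term satisfies exactly one of the inequalities $v-v'\ge|u-u'|$ and $u'-u>|v-v'|$. Consider the first kind. For given $v$ and $R\in\{2,4,8,\ldots\}$, set
\[
y:=\sum_{v':\,R\le v-v'<2R}\ \sum_{u'}Z_{u'v'},\qquad
\Phi:=\sum_{v':\,R\le v-v'<2R}\ \sum_{u'}Z_{u'v'}\sum_{u:\,|u-u'|\le v-v'}A_u.
\]
The terms of the first kind add up to $\sum_{v,R}\ip\Phi{B_v}$. We have $\chi(W)\le\chi(y)$ and $B_v\le\hat B_v:=(\sum_{J_v}g_j)\wedge T$. The vector $\chi(y)\Phi$ has norm at most $CMR\sqrt{T\ell}$, and it is determined at least $R\ell/2$ time units before $J_v$. By positivity and Lemma \ref{l1},
\[
\Ex\,\chi(W)\ip\Phi{B_v}\le\Ex\ip{\chi(y)\Phi}{\hat B_v}\le\ell\,\Ex\ip\Phi{\Ex g_0}+CMTR\ell\,\alpha(R\ell/2).
\]
By \eqref{small} and $\sum_RR^{1-\theta}<\infty$, the last terms sum over $v$ and $R$ to $o(H^2)$.

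Next, $\ip{A_u}{\Ex g_0}\le\ell\kappa+\Delta_u$, where $\Delta_u:=|\sum_{I_u}(\ip{f_i}{\Ex g_0}-\kappa)|$. The sum $\Delta:=\sum_u\Delta_u$ satisfies $\Delta\le Cn/N$ and $\Ex\Delta\le Ck\sqrt\ell/N=o(n/N)$. Applying Lemma \ref{l1} to $\Delta A$ and $B$, we see that the $\Delta_u$ contribute at most
\[
2n\,\Ex(\Delta W)\le Cn\big(H\,\Ex\Delta+(n/N)Tn\alpha(\delta n)\big)=o(H^2).
\]
Thus, with a total error $o(H^2)$, each term of the first kind may be replaced by $\ell^2\kappa\,\Ex Z_{u'v'}$ in an upper bound. The same holds for the second kind, by reversing time and exchanging the roles of $I$ and $J$.

Lemma \ref{l1} also gives $\Ex Z_{u'v'}\le\ell^2\kappa+CT\ell\alpha(\delta n)$. The number of pairs $(u,v)$, multiplied by $\ell^2\kappa$, is $\mu+o(H)$. So the distant terms contribute to the expectation of \eqref{square} at most
\[
(\mu+o(H))\big(\mu+o(H)+CTkn\alpha(\delta n)\big)+o(H^2)=\mu^2+o(H^2).
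\]

\emph{Near terms.} Their sum is $\ip{\mathbf A}{\mathbf B}$, where $\mathbf A:=\sum_{|u-u'|\le1}A_u\otimes A_{u'}$ and $\mathbf B$ is defined likewise. All inner products of the $A_u$ lie in $[0,LT\ell]$, so $\|\mathbf A\|^2\le9LT\ell\|A\|^2\le CT^2n\ell$. The same bound holds for $\mathbf B$. By Lemma \ref{l1} and \eqref{small},
\[
\Ex\ip{\mathbf A}{\mathbf B}\le\sum_{i\in I,\,j\in J}\ \sum_{|s|,|t|<2\ell}\Ex\ip{f_i}{g_j'}\ip{\tilde f_{i+s}}{\tilde g'_{j+t}}+o(H^2).
\]
The terms with $s=t=0$ give at most $\mu$. Those with $0<\max(|s|,|t|)<R_0$ give at most $n^2\sum c_{s,t}$.

For dyadic $R$, the set $R\le\max(|s|,|t|)<2R$ is covered by four rectangles. They are treated alike, so consider $R\le s<2R$, $|t|<2R$. For fixed $i,j$, let $U:=(\sum_sf_{i+s})\wedge T$ and $V':=(\sum_tg'_{j+t})\wedge T$, with sums over these ranges. The rectangle contributes at most $\Ex\ip\Psi U$, where $\Psi:=\Ex(\ip{f_i}{g'_j}V'\mid f_i)$. Now
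\[
\|\Psi\|\le C\sqrt{TR}/N,\qquad\|\Psi\|_1\le CR/N,\qquad\|\Ex U\|_\infty\le CR/N.
\]
Lemma \ref{l1} yields $\Ex\ip\Psi U\le C(R^2/N^2+TR\alpha(R)/N)$. Summing over $i,j$ and dyadic $R\in[R_0,2\ell)$ gives $CH^2/k^2+CTHR_0^{1-\theta}$. Since $k\to\infty$, (ii) follows. \qed

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}
Write $q=q_{1,1}$ and $\Qt^*=\Qt^*_{1,1,n}$. We use cubes of side $h=\omega\ep$ and put $N:=h^{-d}$. For Theorem \ref{th1}, choose $N=\max\{n,(n^\gamma\ep^{-d})^{1/2}\}$, so that $\omega\to0$, $N=o(n^\gamma)$, and $H\to\infty$. For Theorem \ref{th2}, let $\theta=\varphi$ and let $\omega$ be a small constant, so that $H$ has a positive finite limit. In both cases \eqref{hyp} holds.

Let $c(x):=\lfloor x/h\rfloor\in\mathbb Z^d$, let $e_c$ be the unit vectors of $\ell_2(\mathbb Z^d)$, and put $\mc S^\pm:=\{s\in\mathbb Z^d:|s|h\le\ep\pm h\sqrt d\}$. Then $|\mc S^\pm|=Nb_\ep(1+O(\omega))$ and
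\begin{equation}\label{sand}
\one\{c(y)-c(x)\in\mc S^-\}\le\one\{|x-y|\le\ep\}\le\one\{c(y)-c(x)\in\mc S^+\}.
\end{equation}
Averages over cubes converge in $L_2$, and translation is continuous in $L_2$. Hence
\begin{equation}\label{kap}
N\,P\big(c(Y_0')=c(X_0)+s\big)\to q\quad\text{uniformly in }s\in\mc S^+.
\end{equation}
If we add the requirements $p_X(X_0)\le L$ and $p_Y(Y_0')\le L$, the limit becomes $q^{(L)}:=\int p_Xp_Y\one\{p_X\le L,p_Y\le L\}\,dx$, which increases to $q$ as $L\to\infty$.

\begin{lemma}\label{l3}
Under the assumptions of either theorem, for every $\beta>0$ there are events $G_n$ with $\liminf P(G_n)\ge1-\beta$ and $\limsup\Ex(\Qt^*\one_{G_n})\le q+\beta$.
\end{lemma}

\noindent{\it Proof.} Let $G_n$ be the event that $\sum_{i=1}^ne_{c(X_i)}$ and $\sum_{i=1}^ne_{c(Y_i)}$ have squared norms at most $Tn$. Since $\sum_cP(c(X_0)=c)^2\le\|p_X\|_2^2/N$, and similarly for $Y_0$, Lemma \ref{l1} shows that these squared norms have expectations $O(n)$. So $P(G_n)\ge1-\beta$ for large $T$.

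Split $[1,n]$ into blocks of length $r=\lceil m_n/4\rceil$. Indices with $|i-j|>m_n$ lie in blocks whose numbers satisfy $|u-v|\ge2$. Fix $s\in\mc S^+$. Form the block sums of $e_{c(X_i)+s}$ and of $e_{c(Y_j)}$, and replace a sum by zero if its squared norm exceeds $Tn$. On $G_n$ this changes nothing. By Lemma \ref{l1}, the expected number, on $G_n$, of pairs with $|i-j|>m_n$ and $c(Y_j)=c(X_i)+s$ is at most
\[
n^2P\big(c(Y_0')=c(X_0)+s\big)+CTn\,\frac nr\sum_{v\ge1}\alpha(vr)=H(q+o(1)).
\]
Here we used \eqref{hyp}, \eqref{kap}, and $m_n^{1+\theta}\ge n^\gamma$. Sum over $s$ and use \eqref{sand}, with $\omega$ small in the case of Theorem \ref{th2}. \qed
\medskip

\noindent{\it Proof of Theorem \ref{th1}.} Split $[1,n]$ into $K$ intervals of asymptotically equal length. For $s\in\mc S^-$, apply Lemma \ref{l2} to two non-adjacent intervals and the vectors
\[
e_{c(X_i)+s}\one\{p_X(X_i)\le L\},\qquad e_{c(Y_j)}\one\{p_Y(Y_j)\le L\},
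\]
taken in either order. Let $R_0=1$ and $M=2LH\ge2\mu$. For $x\ge0$ we have $(\mu-x)_+^2\le x(x\wedge M)-2\mu x+\mu^2$. Since $H\to\infty$, the lemma gives
\[
\Ex(\mu-W)_+^2\le CH^2/T+o(H^2).
\]
The untruncated count $W^0$ is at least $W$, and $T$ is arbitrary. Thus $\Ex(\mu-W^0)_+=o(H)$ uniformly in $s$. Summing over $s$ and over the $(K-1)(K-2)$ ordered pairs of intervals, we get from \eqref{sand} that
\[
\Ex\big((K-1)(K-2)K^{-2}q^{(L)}-\Qt^*\big)_+\to0.
\]
As $K$ and $L$ are arbitrary, $\Ex(q-\Qt^*)_+\to0$. By Lemma \ref{l3} and the identity $|x|=x+2(-x)_+$, we obtain $\limsup\Ex(|\Qt^*-q|\one_{G_n})\le(1+q)\beta$. Letting $\beta\to0$ completes the proof. \qed
\medskip

\noindent{\it Proof of Theorem \ref{th2}.} \emph{(i)} Put
\[
f_i:=e_{c(X_i)}\one\{p_X(X_i)\le L\},\qquad g_j:=\sum_{s\in\mc S^-}e_{c(X_j)-s}\one\{p_X(X_j)\le L\}.
\]
The set $\mc S^-$ does not depend on $n$, so Lemma \ref{l2} applies with $L|\mc S^-|$ in place of $L$. Moreover, $n^2\kappa\to2\lambda'$, where $\lambda'=\frac12aq^{(L)}(1+O(\omega))$. If $s\ne0$ and $\psi$ is the density of $(X_0,X_s)$, then for every $x>0$,
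\[
c_{s,t}\le xb_\ep^2+Lb_\ep P(\psi(X_0,X_s)>x).
\]
The case $t\ne0$ is symmetric. Hence $n^2c_{s,t}\to0$ for each $(s,t)\ne(0,0)$.

Split $[1,n]$ into $K$ intervals as before. For $r=2,\ldots,K$, let $I$ be the union of the first $r-1$ intervals, and let $J$ be the $r$th interval without its first $\lceil n/K^2\rceil$ points. Denote the corresponding variable $W$ by $W_r$. Its parameter $\mu$ tends to $\lambda_r:=2\lambda'(r-1)(K-1)/K^3$. For large $n$, $V_n:=\sum_rW_r\le S_n^*$.

Use Lemma \ref{l2} with $M=2$, and let $n\to\infty$ and then $R_0\to\infty$. This gives
\[
\limsup\Ex(W_r\one\{W_r\ge2\})=\limsup\Ex\big(W_r(W_r\wedge2)-W_r\big)\le\lambda_r^2+C/T.
\]
For $0\le z\le1$ and integers $x\ge0$, we have $0\le z^x-1+(1-z)x\le x\one\{x\ge2\}$. Lemma \ref{l2}(i) with $F=z^{W_2+\cdots+W_{r-1}}$ now yields, uniformly in $z$,
\[
\big|\Ex(Fz^{W_r})-(1-(1-z)\lambda_r)\Ex F\big|\le\lambda_r^2+C/T+o(1).
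\]
For large $K$, all $\lambda_r\le1$, and iteration gives
\[
\Big|\Ex z^{V_n}-\prod_r(1-(1-z)\lambda_r)\Big|\le4\lambda'^2/K+CK/T+o(1).
\]
Let successively $n\to\infty$, $T\to\infty$, $K\to\infty$, $L\to\infty$, and $\omega\to0$. A diagonal choice of the parameters produces integer variables $V_n\le S_n^*$ that converge in law to a Poisson variable $Z$ with mean $aq/2$.

By Lemma \ref{l3}, $\limsup\Ex(S_n^*\one_{G_n})\le\Ex Z+a\beta/2$. For every $x>0$, $\liminf\Ex(V_n\one_{G_n})\ge\Ex(Z\wedge x)-x\beta$. Therefore
\[
\limsup P(S_n^*\ne V_n)\le(1+a/2+x)\beta+\Ex(Z-x)_+.
\]
Let $\beta\to0$ and then $x\to\infty$.

\emph{(ii)} In this case $\Ex(S_n-S_n^*)\le Cnm_nb_\ep\to0$. \qed

\subsection{Proof of Theorem \ref{th3}}
We first describe the set of times at which one particular value is made available. Let $E$ be a finite set of integers, let $p>0$, and let $w_{ij}\ge0$ for $i<j$ in $E$. Put $r_i:=p\sum_{j>i}w_{ij}$ and $s_j:=p\sum_{i<j}w_{ij}$, and assume that $p|E|$ and all $r_i,s_j$ are at most $1/4$.

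Consider an increasing Markov chain that starts at $i$ with probability $p(1-s_i)$, jumps from $i$ to $j$ with probability $pw_{ij}$, and stops at $i$ with probability $1-r_i$. With the remaining probability it never starts. Let $\Gamma$ be the set of visited points, and let $P_E$ be its law:
\begin{equation}\label{chain}
P_E(\{i_1<\cdots<i_m\})=p(1-s_{i_1})\,pw_{i_1i_2}\cdots pw_{i_{m-1}i_m}\,(1-r_{i_m}).
\end{equation}
Split $E$ into an initial part $E^-$ and a final part $E^+$. Put $\Gamma^\pm:=\Gamma\cap E^\pm$, and let $r_i^-$ and $s_j^+$ be the sums computed within $E^-$ and $E^+$.

\begin{lemma}\label{l4}
We have $P(i\in\Gamma)=p$ for all $i\in E$, and $\Gamma^\pm$ has law $P_{E^\pm}$. Moreover,
\[
\Cov(F(\Gamma^-),G(\Gamma^+))=\ip{J^-F}{\M J^+G},\qquad\M_{ij}:=p\big(w_{ij}-(1-r_i^-)(1-s_j^+)\big).
\]
Here $J^\pm:L_2(P_{E^\pm})\to R^{E^\pm}$ are linear maps of norm at most $2$ that vanish on constants and depend only on $P_{E^\pm}$.
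\end{lemma}

\noindent{\it Proof.} By induction, $P(j\in\Gamma)=p(1-s_j)+\sum_{i<j}p^2w_{ij}=p$. The claim about $\Gamma^-$ is immediate. The first point of $\Gamma^+$ is $j$ with probability $p-\sum_{i\in E^+,\,i<j}p^2w_{ij}=p(1-s_j^+)$, which proves the claim about $\Gamma^+$.

By \eqref{chain}, the density of $(\Gamma^-,\Gamma^+)$ with respect to the product of its marginals depends only on $\max\Gamma^-$ and $\min\Gamma^+$, with $\emptyset$ as an additional value. We may therefore replace $F$ and $G$ by $F_i:=\Ex(F\mid\max\Gamma^-=i)$ and $G_j:=\Ex(G\mid\min\Gamma^+=j)$. These two conditioning events have probabilities $p(1-r_i^-)$ and $p(1-s_j^+)$, and joint probability $p^2w_{ij}$. Subtracting the constants $F(\emptyset)$ and $G(\emptyset)$ gives the formula, with $J^-F:=(\sqrt p\,(F_i-F(\emptyset)))_i$ and $J^+$ defined likewise. Finally,
\[
\|J^-F\|^2\le2p\sum_iF_i^2+F(\emptyset)^2/2\le4\Ex F^2,
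\]
and similarly for $J^+$. \qed
\medskip

The next lemma adds one digit $\zeta_i$ to a given sequence $\eta_i$.

\begin{lemma}\label{l5}
Let $1<\theta\le\varphi$, $A\ge1$, and $0<\sigma<1$. Let $\eta=\{\eta_i\}$ be stationary, with $\eta_0$ uniform on $D$ points and with exponentially decreasing mixing coefficients $\alpha_\eta$. Put
\[
\nu:=n/\sigma,\qquad\ell:=\nu^{(1+\theta)/(1+2\theta)},\qquad p:=DA\nu^{-\gamma},
\]
and let the integers $N=N(n)$ satisfy $Np\to\lambda\in(0,\infty)$. For large $n$, one can construct from $\eta$ and independent randomness an event $\Omega$ and variables $\zeta_i\in\{1,\ldots,N\}$ such that $\{(\eta_i,\zeta_i)\}$ is stationary and
\begin{itemize}
\item[(i)] $P(\zeta_i=c\mid\eta)=1/N$, and $P(\zeta_i=c,\zeta_j=c'\mid\eta)\le(1+o(1))N^{-2}$ uniformly in $\eta$, $c$, $c'$, and $i\ne j$;
\item[(ii)] $P(\Omega)\ge1-3\sigma$, and $P(\Omega,\ \zeta_i=\zeta_j=c\mid\eta)\le2e^{-Np}N^{-2}$ if $1\le i<j\le n$ and $\eta_i=\eta_j$;
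\item[(iii)] for an absolute constant $C$ and all integers $t\ge1$,
\[
\alpha_{(\eta,\zeta)}(t)\le\alpha_\eta(t)+CA^3\big(\ell^{-\theta}e^{-t/(6\ell)}+\nu^{-\theta}e^{-t/(6\nu)}\big).
\]
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Put $k:=\nu/\ell$ and $\tau:=p\nu/D$. Then
\begin{equation}\label{par}
\tau=A\ell^{-\theta},\qquad k\tau^2=A^2\nu^{-\theta},\qquad(k\tau)^3=A^3\nu^{-3\theta^2/(1+2\theta)}\le A^3\nu^{-\theta}.
\end{equation}

\emph{Construction.} Independently cut each edge $(i,i+1)$ of $\mathbb Z$ with probability $1/\ell$, and declare each cut major with probability $1/k$. The cuts divide $\mathbb Z$ into \emph{blocks}, and the major cuts divide it into \emph{segments}. To each pair of distinct blocks $u,v$ attach an independent variable $\xi_{uv}=\xi_{vu}$, equal to $k^2$ with probability $k^{-2}$ and to $0$ otherwise. Put $\xi_{uu}:=0$, and $w_{ij}:=\xi_{uv}$ for $i\in u$, $j\in v$. This environment is independent of $\eta$. Let $\mc E$ be the $\sigma$-field generated by both.

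For an interval $U$, put $U_x:=\{i\in U:\eta_i=x\}$ and $\pi(U):=p\max_x|U_x|$. For a segment $\mc I$, define
\[
\Lambda:=\sum_u\pi(u)+\sum_{u<v}\xi_{uv}(\pi(u)+\pi(v)),
\]
where the sums run over its blocks. Call $\mc I$ \emph{good} if $\Lambda\le1/4$. If a good segment is cut in two, both pieces are good.

Given $\mc E$, draw independently a set $\Gamma_{x,c}\subset\mc I_x$ for each segment $\mc I$, each value $x$, and each $c\le N$. If $\mc I$ is good, use the law $P_{\mc I_x}$. Otherwise include each point independently with probability $p$. The \emph{list} at time $i$ consists of those $c$ for which $i\in\Gamma_{\eta_i,c}$. Choose $\zeta_i$ uniformly from this list, or uniformly from $\{1,\ldots,N\}$ if the list is empty.

The construction is stationary. Given $\mc E$, it is invariant under permutations of the labels $c$, so $\zeta_i$ is uniform. Given $\mc E$, a list is empty with probability $e_0:=(1-p)^N$.

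\emph{Moments.} From now on, $\mc I$ and $u_0$ are the segment and the block containing $0$. Number the blocks from $u_0$. Their lengths have $L_6$-norms at most $C\ell$, and they are independent of the major marks and of the $\xi_{uv}$. The number of blocks in $\mc I$ has $L_{12}$-norm at most $Ck$. Hence the number of nonzero $\xi_{uv}$ in $\mc I$ has bounded $L_6$-norm.

By the ergodic theorem, $\|\max_x|U_x|\|_6\le2|U|/D+t_0$ for all deterministic intervals $U$, where $t_0$ depends only on the law of $\eta$. For large $n$ it follows that $\|\pi(u)\|_6\le C\tau/k$, also conditionally on the marks and the $\xi_{uv}$. Put $\Pi_1:=\sum_{u\subset\mc I}\pi(u)$ and $\Pi_2:=k^2\sum_{u\subset\mc I}\pi(u)^2$. The inequalities of Minkowski and H\"older give, with absolute constants,
\begin{equation}\label{mom}
\begin{gathered}
\|\Pi_1\|_6\le C\tau,\qquad\|\Pi_2\|_3\le Ck\tau^2,\qquad\|\Lambda\|_6\le Ck\tau,\\
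\Big\|\sum_{v\subset\mc I}\sqrt{\pi(u_0)\pi(v)}\Big\|_2\le C\tau.
\end{gathered}
\end{equation}
The cruder bound $\pi(u)\le p|u|$ gives $P(\Lambda>1/4\mid\eta)\le CDk\tau=o(1)$, uniformly in $\eta$.

\emph{Proof of (i).} If $\eta_i\ne\eta_j$, then $\zeta_i$ and $\zeta_j$ are independent given $\mc E$. If $c\ne c'$, symmetry gives the bound $1/(N(N-1))$. So let $i<j$, $\eta_i=\eta_j$, and $c=c'$.

Let $\varrho$ be the probability, given $\mc E$, that $c$ is in both lists. It equals $p^2$ unless $i$ and $j$ share a good segment. In that case $\varrho=p\sum\prod(pw)$, where the sum is over the increasing paths from $i$ to $j$ and the product is over their steps. The last step has weight at most $pk^2$, and all $r_i\le1/4$, so $\varrho\le2p^2k^2$. Given the cuts, the product of the $w$'s along a path has mean at most one. Since $p\nu\to0$,
\[
\Ex(\varrho\mid\eta)\le p^2\big(1+o(1)+e^{-(j-i)/\nu}((1+p)^{j-i}-1)\big)=p^2(1+o(1)).
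\]
Given $\mc E$, the two lists are within total variation distance $2N|\varrho-p^2|=O(pk^2)=o(1)$ of independent lists. A binomial $(N-1,p)$ variable $Z$ satisfies $\Ex(1+Z)^{-1}=(1-e_0)/(Np)$. Distinguishing whether or not both lists are nonempty, we get
\[
P(\zeta_i=\zeta_j=c\mid\mc E)=\varrho\Big(\frac{(1-e_0)^2}{(Np)^2}+o(1)\Big)+\frac{1-(1-e_0)^2+o(1)}{N^2}.
\]
Taking the expectation given $\eta$ proves (i).

\emph{Proof of (ii).} Let $\Omega$ be the event that $[1,n]$ lies in one good segment and that $\xi_{uv}=0$ for all blocks $u,v$ meeting $[1,n]$. The expected number of pairs of such blocks is at most $(n/\ell)^2/2+n/\ell$. Thus $P(\Omega^c)\le\sigma+\sigma^2/2+o(1)\le3\sigma$. On $\Omega$, each $\Gamma_{x,c}$ has at most one point in $[1,n]$. A tie therefore requires one of the two lists to be empty, and its probability at the value $c$ is at most $2e_0N^{-2}$.

\emph{Proof of (iii).} Let $F$ and $G$ be indicators of events determined by $(\eta_i,\zeta_i)$ for $i\le0$ and for $i\ge t$. Then
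\begin{equation}\label{dec}
\Cov(F,G)=\Cov\big(\Ex(F\mid\mc E),\Ex(G\mid\mc E)\big)+\Ex\,\Cov(F,G\mid\mc E).
\end{equation}

\emph{The first term of \eqref{dec}.} For an integer $0\le t'<t/2$, recompute $\Ex(F\mid\mc E)$ with a major cut inserted just after $t'$, and $\Ex(G\mid\mc E)$ with one inserted just before $t-t'$. At most one block meets both resulting half-lines, so no variable $\xi_{uv}$, $u\ne v$, is used in both. The environments on the two half-lines are therefore independent. Integrating them out shows that the recomputed variables have covariance at most $\alpha_\eta(t-2t')$ in absolute value.

For $t'=0$, Lemma \ref{l4} shows that nothing changes if the segments containing $0$ and $t$ are good. By \eqref{mom}, the first term is at most $\alpha_\eta(t)+C(k\tau)^6$ in absolute value. For $t'=\lfloor t/3\rfloor$, nothing changes if both outer thirds of the gap contain a major cut. For large $n$ we have $\alpha_\eta(s)\le e^{-s/\nu}$ for all $s\ge1$, so the first term is also at most $Ce^{-t/(3\nu)}$. Since $\min(x,y)\le\sqrt{xy}$, it is bounded by
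\begin{equation}\label{first}
\alpha_\eta(t)+C(k\tau)^3e^{-t/(6\nu)}.
\end{equation}

\emph{The second term of \eqref{dec}.} The conditional covariance vanishes unless $t\in\mc I$ and $\mc I$ is good. Let $t\in\mc I$. Split $\mc I$ into $\mc I^-$ and $\mc I^+$ at the right end of $u_0$ if $t\notin u_0$, and between $0$ and $1$ if $t\in u_0$. Call $\xi_{uv}$ \emph{hidden} if $u\subset\mc I^-$ and $v\subset\mc I^+$. Let $\mc H$ be generated by $\eta$ and the environment without the hidden variables. We may restrict attention to the $\mc H$-measurable event that both pieces are good.

Integrate out the other segments and the choices from the lists. Then $F$ and $G$ become $[0,1]$-valued functions of the sets $\Gamma^-_{x,c}$ and $\Gamma^+_{x,c}$. These functions, and the laws $P_{\mc I_x^\pm}$, do not depend on the hidden variables. Let $F=\sum_{\mc C}F_{\mc C}$ and $G=\sum_{\mc C}G_{\mc C}$ be their Hoeffding decompositions under the products of these laws, indexed by sets $\mc C$ of pairs $(x,c)$. This is the device behind the tensorization of maximal correlation (Witsenhausen, 1975).

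Let $\M^x$ and $J_x^\pm$ be given by Lemma \ref{l4} for $E=\mc I_x$. The formula for $\M^x$ makes sense even when $\mc I$ is not good. When $\mc I$ is good, independence over $(x,c)$ gives
\[
\Cov(F,G\mid\mc E)=\sum_{\mc C\ne\emptyset}\Big\langle\Big(\bigotimes_{\mc C}J^-_x\Big)F_{\mc C},\ \Big(\bigotimes_{\mc C}\M^x\Big)\Big(\bigotimes_{\mc C}J^+_x\Big)G_{\mc C}\Big\rangle.
\]
Only the matrices depend on the hidden variables, and $\sum_{\mc C}\|F_{\mc C}\|\|G_{\mc C}\|\le1$. Therefore
\begin{equation}\label{tens}
\big|\Ex(\Cov(F,G\mid\mc E)\mid\mc H)\big|\le\sup_{m\ge1}\ \max_{x_1,\ldots,x_m}4^m\big\|\Ex(\one\{\Lambda\le\tfrac14\}\,\M^{x_1}\otimes\cdots\otimes\M^{x_m}\mid\mc H)\big\|,
\end{equation}
where we use the Hilbert--Schmidt norm.

By the triangle inequality, $\|\M^x\|\le\Lambda$. So the terms with $m\ge3$ are at most $64\,\Ex(\Lambda^3\mid\mc H)$. For $m=1,2$, removing the indicator costs at most the same amount. Write $\M^x=\M_0^x+\M_1^x$, where
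\[
\M_1^x:=p\sum_{\xi_{uv}\text{ hidden}}(\xi_{uv}-1)\one_{u_x}\one_{v_x}^{\top}.
\]
Then $\M_0^x$ is $\mc H$-measurable and $\Ex(\M_1^x\mid\mc H)=0$. The hidden variables are independent, with variances at most $k^2$, and their rectangles are disjoint. Hence
\[
\|\Ex(\M_1^x\otimes\M_1^y\mid\mc H)\|\le k^2\Big(\sum_{u,v}\pi(u)^2\pi(v)^2\Big)^{1/2}=\Pi_2.
\]
With $\rho:=\max_x\|\M_0^x\|$, the left side of \eqref{tens} is thus at most $C(\rho+\rho^2+\Pi_2+\Ex(\Lambda^3\mid\mc H))$. It is also at most one, so $\rho^2$ may be omitted.

The entries of $\M_0^x$ are $p(r_i^-+s_j^+-r_i^-s_j^+)$, with $p(w_{ij}-1)$ added when $t\in u_0$ and $i$ or $j$ lies in $u_0$. For indices in a block $u$, the numbers $r_i^-$ and $s_j^+$ are at most $z_u:=\sum_v\xi_{uv}\pi(v)$. It follows that $\rho\le\rho_1+\one\{t\in u_0\}\rho_2$, where
\[
\rho_1^2:=4\Pi_1\sum_u\pi(u)z_u^2,\qquad\rho_2:=\sum_v(1+\xi_{u_0v})\sqrt{\pi(u_0)\pi(v)}.
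\]
The average of $z_u^2$ over the variables $\xi$ is at most $\Pi_1^2+\Pi_2$. So \eqref{mom} gives $\Ex\rho_1^2\le Ck\tau^4$. The average of $\rho_2$ over the variables $\xi$ has $L_2$-norm at most $C\tau$. The events $\{t\in\mc I\}$ and $\{t\in u_0\}$ do not depend on these variables, and their probabilities are at most $e^{-t/\nu}$ and $e^{-t/\ell}$. The Cauchy--Schwarz inequality and \eqref{mom} now give
\[
|\Ex\,\Cov(F,G\mid\mc E)|\le C\tau e^{-t/(2\ell)}+C\big(k\tau^2+(k\tau)^3\big)e^{-t/(2\nu)}.
\]
Together with \eqref{par} and \eqref{first}, this proves (iii). \qed
\medskip

\noindent{\it Proof of Theorem \ref{th3}.} We combine constructions on widely separated time scales, as is customary for counterexamples under mixing (see Bradley, 2007). Choose $a>0$ such that $n^\gamma\ep^d\le a$ for infinitely many $n$, and consider only these $n$. Fix a small $\sigma$, and then $A\ge1$ such that $\lambda:=A\sigma^{d+\gamma}/a>1/\sigma$.

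At stage $r$ we assign to each time $i$ a cube from the grid of side $h_r$ in $[0,1]^d$, starting with $h_0=1$. Let $\eta$ be the sequence of cubes from stage $r-1$, so that $D=h_{r-1}^{-d}$. For a large $n=n_r$, put
\[
B:=\lfloor\sigma h_{r-1}(n^\gamma/a)^{1/d}\rfloor,\qquad N:=B^d,\qquad h_r:=h_{r-1}/B.
\]
Then $\ep\le\sigma h_r$, and $Np\to\lambda$ as $n\to\infty$. Apply Lemma \ref{l5} with fresh randomness, and let $\zeta_i$ select one of the $N$ subcubes of $\eta_i$. By part (iii), the new sequence again has exponentially decreasing mixing coefficients, so the induction continues.

Denote the objects at stage $r$ by $\ell_r,\nu_r,\Omega_r$. Take the $n_r$ so large that $B\ge2$, $Np\ge1/\sigma$, $\ell_r\ge2\ell_{r-1}$, and $\nu_r\ge2\nu_{r-1}$. Require also that the product of all the factors $1+o(1)\ge1$ in Lemma \ref{l5}(i) is at most $1+\delta$. Let $X_i$ be the limit point of the nested cubes at time $i$.

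The sequence $\{X_i\}$ is stationary. Lemma \ref{l5}(i), applied to grid cubes of all stages, gives assertion (ii). Events for $\{X_i\}$ can be approximated by events from finite stages. Since $\ell_r$ and $\nu_r$ grow at least geometrically,
\[
\alpha(t)\le CA^3\sum_r\big(\ell_r^{-\theta}e^{-t/(6\ell_r)}+\nu_r^{-\theta}e^{-t/(6\nu_r)}\big)=O(t^{-\theta}).
\]
This is assertion (i).

Finally, let $n=n_r$ and $1\le i<j\le n$. The distribution of $(X_i,X_j)$ restricted to $\Omega_r$ has a density bounded by $2$. Where both arguments lie in the same cube of side $h_r$, this density is at most $4e^{-1/\sigma}\le4\sigma$. This follows from Lemma \ref{l5}(ii) at stage $r$ and Lemma \ref{l5}(i) at the other stages. The points within distance $\ep$ of the boundary of their cube have total volume at most $2d\sigma$. Consequently,
\[
P(\Omega_r,\ |X_i-X_j|\le\ep)\le4(d+1)\sigma b_\ep.
\]
Markov's inequality gives $P(S_n>\delta n^2b_\ep)\le3\sigma+2(d+1)\sigma/\delta$, which is at most $\delta$ for small $\sigma$. This proves (iii). \qed

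\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Abadi, M., Saussol, B.\ (2011). Hitting and returning to rare events for all alpha-mixing processes. Stochastic Process.\ Appl.\ 121, 314--323.
\item Baker, S., Todd, M.\ (2026). Pair correlation statistics for dynamical systems. arXiv:2606.17880.
\item Barros, V., Liao, L., Rousseau, J.\ (2019). On the shortest distance between orbits and the longest common substring problem. Adv.\ Math.\ 344, 311--339.
\item Bradley, R.C.\ (2007). Introduction to Strong Mixing Conditions, Vols.\ 1--3. Kendrick Press, Heber City.
\item Dehling, H., Philipp, W.\ (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. Ann.\ Probab.\ 10, 689--701.
\item Dehling, H., Wendler, M.\ (2010). Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data. J.\ Multivariate Anal.\ 101, 126--137.
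\item Gou\"ezel, S., Rousseau, J., Stadlbauer, M.\ (2022). Minimal distance between random orbits. arXiv:2209.13240.
\item Jammalamadaka, S.R., Janson, S.\ (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. Ann.\ Probab.\ 14, 1347--1358.
\item K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013). Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. arXiv:1303.1743.
\item K\"allberg, D., Seleznjev, O.\ (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.
\item Silverman, B., Brown, T.\ (1978). Short distances, flat triangles and Poisson limits. J.\ Appl.\ Probab.\ 15, 815--825.
\item Witsenhausen, H.S.\ (1975). On sequences of pairs of dependent random variables. SIAM J.\ Appl.\ Math.\ 28, 100--113.
\item Yoshihara, K.\ (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. Z.\ Wahrsch.\ Verw.\ Gebiete 35, 237--252.
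\end{list}}
\end{document}
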